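\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Exact Principal Component Pursuit from Coarse Models with One Spare Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component pursuit (PCP) recovers a matrix of rank $r$ from corrupted and incomplete entries by penalising its nuclear norm. Multilevel solvers avoid large singular value decompositions by working with a coarse model of only $k$ columns, but they need the unknown row space to lie in the range of a prescribed restriction operator. We ask whether coarse models suffice without this assumption. To this end we replace $\|L\|_*$ by the average of $\|LR\|_*$ over a family of $n\times k$ restriction operators $R$. If $k\le r$, no family corrects all single errors. If $k=r+1$, the Gaussian family already gives exact recovery from a constant fraction of arbitrary errors. We determine this fraction up to an absolute constant for every $k$, and show that it reaches the order of full PCP at $k=O(\mu r)$, where $\mu$ is the coherence. No logarithm of the dimensions appears. For random sampling we find the exact phase transition: with two coarse columns, an incoherent matrix of rank one is completed if the observed fraction is above $\pi/(\pi+2)$, and not if it is below. Finally, we prove that when $k\le 2r$ and the row space is random, no family of restriction operators has a lower completion threshold than the Gaussian one.
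\end{abstract}

\section{Introduction}

Many data matrices, such as the frames of a surveillance video or images of a face under changing light, have low rank apart from a set of grossly wrong entries. Robust principal component analysis (RPCA) models them as $D=L^\star+S^\star\in\RR^{m\times n}$, where $L^\star$ has rank $r$ and $S^\star$ is sparse. Principal component pursuit (PCP) separates the two terms by minimising a combination of the nuclear norm and the $\ell_1$ norm \cite{clmw,cspw}. Compressive PCP (CPCP) does the same from partial observations \cite{wgmm}. If $L^\star$ has coherence $\mu$, recovery is exact when a fraction of order $1/(\mu r)$ of each row and column is corrupted arbitrarily \cite{hkz,cjsc}. The price is that the usual solvers repeatedly compute a singular value decomposition (SVD) of an $m\times n$ matrix.

Several methods use thinner matrices instead. The divide-and-conquer scheme of \cite{mtj} and the subspace pursuit of \cite{ra} solve PCP on sampled columns, for errors with random support. Robust CUR \cite{chhn} also covers deterministic supports. These guarantees ask for at least a constant times $\mu r\log n$ columns. The method of \cite{mdyy} penalises a random projection of $L$, without a recovery guarantee. Random probing is used in \cite{akks} to estimate subgradients of the full nuclear norm, and sums of nuclear norms of blocks are used in \cite{ol} to model local low-rank structure. Non-convex methods \cite{nnsaj} are fast, but give up the convex formulation.

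The multilevel algorithms of Hovhannisyan, Panagakis, Parpas and Zafeiriou \cite{hppz} fix a restriction operator $R\in\RR^{n\times k}$. They compute SVDs only of \emph{coarse models} $MR$, and lift the result by $R^\top$. Their analysis assumes that $r\le k$, and also that $L^\star=L_HR^\top$ for some $L_H$. The recovery theory of \cite{fw} rests on a similar representation. The first assumption is mild. The second cannot be dropped, since every iterate has this form, and it confines $L^\star$ to a set of codimension $r(n-k)$ among the matrices of rank $r$.

In this paper we ask whether a bound on the rank is enough by itself, if the restriction operator is allowed to vary. We take a probability distribution $\cR$ on $\RR^{n\times k}$, chosen without looking at the data, and replace the nuclear norm by
\begin{equation}\label{eq:N}
N_\cR(L)=\EE_{R\sim\cR}\|LR\|_* .
\end{equation}
This convex function involves only SVDs with $k$ columns. It does not approximate the nuclear norm: for Gaussian $R$ and fixed $k$ it is within constant factors of the Frobenius norm. Nevertheless it recovers $L^\star$ exactly. Our results are as follows, with $s=k-r$ the number of spare columns.
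\begin{itemize}
\item One spare column is necessary for every family (Theorem~\ref{th:narrow}) and sufficient for the Gaussian family. The fraction of arbitrary errors that the latter corrects in each row and column is, up to absolute constants,
\[
\min\Big\{\frac1{\mu r},\ \frac{s^2}{k\mu^2r^2}\Big\}
\]
(Theorem~\ref{th:adv}). In contrast with \cite{mtj,ra,chhn}, the width does not grow with $m$ or $n$. In contrast with \cite{hppz,fw}, the row space need only be incoherent.
\item In Section~\ref{sec:random} we find the exact threshold for completion from random entries. For matrices of rank one with entries of equal magnitude, we also find it in the presence of random errors (Theorem~\ref{th:random}).
\item In Section~\ref{sec:best} we prove a lower bound for all families at once. For random row spaces it matches the Gaussian completion threshold exactly when $k\le2r$, and within a factor $9/8$ otherwise (Theorem~\ref{th:best}).
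\item In Section~\ref{sec:alg} we give a multilevel algorithm that converges to $L^\star$ itself and uses only SVDs with $k$ columns (Theorem~\ref{th:alg}).
\end{itemize}
To our knowledge, exact recovery by \eqref{eq:N} has not been studied before. The gain is in the width of the SVDs. We do not claim a better running time than that of sampling or non-convex methods.

\textit{Notation.} We write $\|X\|_*$, $\|X\|_F$ and $\|X\|_2$ for the nuclear, Frobenius and spectral norms, and $\|x\|$ for the Euclidean norm. The norms $\|X\|_1$ and $\|X\|_\infty$ and the function $\sign$ are entrywise. If $X=U_X\Sigma_XV_X^\top$ is a compact SVD, then $\pol(X)=U_XV_X^\top$. A \emph{Gaussian} matrix has independent standard normal entries. For a set $\Gamma$ of entries, $\cP_\Gamma$ sets all other entries to zero. The coarse dimension $k$ is called $n_H$ in \cite{hppz}. Throughout, $k\le n\le m$.

\section{Compressive Principal Component Pursuit and Robust PCA}

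Let $\cQ$ be the set of observed entries of $D=L^\star+S^\star$. We take $S^\star$ to be supported on $\cQ$, and write $\Gamma$ for the set of entries that are observed and uncorrupted. After the sparse variable is eliminated, noiseless CPCP minimises $\|L\|_*+\lambda\ell(L)$, where
\[
\ell(L)=\|\cP_\cQ[D-L]\|_1 .
\]
PCP is the case in which all entries are observed.

\subsection{Incoherence and Optimality}

Let $L^\star=U\Sigma V^\top$ be a compact SVD, of rank $r\ge1$. Put
\[
H_\perp=(I-UU^\top)H(I-VV^\top),\qquad \cP_TH=H-H_\perp,
\]
and let $T$ be the range of the orthogonal projection $\cP_T$.

\begin{assumption}\label{ass:inc}
With $\nu=\mu r$, the rows of $U$ have squared norm at most $\nu/m$, and the rows of $V$ have squared norm at most $\nu/n$.
\end{assumption}

This is the standard incoherence condition, and it forces $\nu\ge r$. For a convex function $f$, we write $f'(H)$ for its one-sided derivative at $L^\star$ in the direction $H$. Then $f(L^\star+H)-f(L^\star)\ge f'(H)$, and $L^\star$ minimises $f$ if and only if $f'\ge0$. For the data term,
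\begin{equation}\label{eq:dl}
\ell'(H)=\|\cP_\Gamma H\|_1-\langle\sign S^\star,H\rangle .
\end{equation}

\subsection{Nuclear Norms and Random Matrices}

We will use the following known results.

\begin{lemma}\label{l:known}
\leavevmode
\begin{enumerate}
\item[(a)] \cite{watson} The derivative of the nuclear norm at $X$ in the direction $Z$ is $\langle\pol(X),Z\rangle+\|\widetilde\Pi Z\Pi\|_*$, where $\Pi$ and $\widetilde\Pi$ are the orthogonal projectors onto $\ker X$ and $\ker X^\top$.
\item[(b)] \cite[Proposition 10.1]{hmt} If $G\in\RR^{n\times s}$ is Gaussian, then $\EE\|WG\|_2\le\|W\|_F+\sqrt s\|W\|_2$.
\item[(c)] (Poincar\'e inequality \cite{blm}) An $a$-Lipschitz function of a Gaussian matrix has variance at most $a^2$.
\item[(d)] \cite{latala} If $\Xi\in\RR^{m\times n}$ has independent centred entries bounded by $a$, then $\EE\|\Xi\|_2\le Ca\sqrt m$.
\item[(e)] \cite[Theorem 2.6]{clmw} Under Assumption~\ref{ass:inc}, let $\Gamma$ contain each entry independently with probability $\gamma\ge C\nu\log m/n$. Then, with probability tending to one as $n\to\infty$, the operator $\cP_T-\gamma^{-1}\cP_T\cP_\Gamma\cP_T$ has norm at most $1/2$ with respect to $\|\cdot\|_F$.
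\end{enumerate}
Here $C$ is an absolute constant.
\end{lemma}

\section{Averaged Coarse Models}

A \emph{family of width $k$} is a probability distribution $\cR$ on $\RR^{n\times k}$ with $0<\EE\|R\|_*<\infty$. Examples include a single interpolation operator, its shifts or permutations, and random column selections. We study the convex program
\begin{equation}\label{eq:prog}
\min_L\ F(L):=N_\cR(L)+\lambda\ell(L),\qquad\lambda>0 .
\end{equation}

\subsection{The Coarse Norm}

The difference quotients of $L\mapsto\|LR\|_*$ in the direction $H$ are bounded by $\|HR\|_*$. So Lemma~\ref{l:known}(a) and dominated convergence give
\begin{equation}\label{eq:dN}
N_\cR'(H)=\langle E_\cR,H\rangle+\EE\|\widetilde\Pi HR\Pi\|_*,
\qquad E_\cR=\EE[\pol(L^\star R)R^\top],
\end{equation}
where $\Pi$ and $\widetilde\Pi$ project onto $\ker(L^\star R)$ and $\ker((L^\star R)^\top)$. All ability to correct errors comes from the second term, and this term needs a spare column.

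\begin{theorem}\label{th:narrow}
Let $\cR$ be any family of width $k\le r$, and let $U\in\RR^{m\times r}$ have orthonormal columns. For almost every $B\in\RR^{n\times r}$, the matrix $L^\star=UB^\top$ has the following property. There is no $S\ne0$ supported on $\cQ$ such that $L^\star$ solves \eqref{eq:prog} both for $D=L^\star+S$ and for $D=L^\star-S$, even with different values of $\lambda$.
\end{theorem}

\begin{proof}
For each $R$, almost every $B^\top$ is injective on the range of $R$. Then $\ker(L^\star R)=\ker R$, so $R\Pi=0$. By Fubini's theorem, for almost every $B$ this holds for $\cR$-almost every $R$, and \eqref{eq:dN} is linear in $H$. Suppose $S_{ij}\ne0$ and test optimality with $H=\pm e_ie_j^\top$. The first problem forces $(E_\cR)_{ij}$ to be non-zero with the sign of $S_{ij}$, and the second forces the opposite sign.
\end{proof}

From now on $s=k-r\ge1$. We write $N_k(L)=\EE\|LG\|_*$ for the norm given by a Gaussian $G\in\RR^{n\times k}$. With $A\in\RR^{r\times k}$ Gaussian, define
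\begin{equation}\label{eq:E}
d=\frac{\EE\|A\|_*}r,\qquad \Delta=\EE[\pol(\Sigma A)A^\top],\qquad E=U\Delta V^\top .
\end{equation}
The next lemma shows that $L^\star$ uses up exactly $r$ of the $k$ columns.

\begin{lemma}\label{l:split}
For every $H$,
\begin{equation}\label{eq:split}
N_k'(H)=\langle E,H\rangle+N_s(H_\perp).
\end{equation}
The matrix $\Delta$ is non-zero and diagonal, with $\|\Delta\|_2\le\sqrt k$. It equals $dI$ if $\Sigma$ is a multiple of $I$. Moreover, $k/2\le d^2\le k$.
\end{lemma}

\begin{proof}
As in \cite{hmt}, split $G=VA+G_0$, where $A=V^\top G$ and $G_0=(I-VV^\top)G$ are independent. Then $\pol(L^\star G)=U\pol(\Sigma A)$. Since $G_0$ is centred, the linear term of \eqref{eq:dN} is $\langle E,H\rangle$.

Almost surely $A$ has rank $r$. Hence $\widetilde\Pi=I-UU^\top$, and $\Pi=ZZ^\top$, where the columns of $Z\in\RR^{k\times s}$ are an orthonormal basis of $\ker A$. Given $A$, the matrix $GZ=G_0Z$ is distributed as $(I-VV^\top)G_1$ with $G_1\in\RR^{n\times s}$ Gaussian. This proves \eqref{eq:split}.

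The law of $A$ is invariant under sign changes of rows, so $\Delta$ is diagonal. It is non-zero because $\langle E,L^\star\rangle=N_k(L^\star)>0$. The rows of $\pol(\Sigma A)$ are unit vectors, so $|\Delta_{ii}|\le\EE\|A^\top e_i\|\le\sqrt k$. If $\Sigma$ is a multiple of $I$, the diagonal entries of $\Delta$ are equal and sum to $\EE\|A\|_*$. This gives $\Delta=dI$ and $d^2\le k$. Finally, $\EE\tr[(AA^\top)^2]=rk(r+k+1)\le2rk^2$. H\"older's inequality for the singular values gives
\[
rk=\EE\|A\|_F^2\le(rd)^{2/3}(2rk^2)^{1/3},
\]
that is, $d^2\ge k/2$.
\end{proof}

Under Assumption~\ref{ass:inc} it follows that
\begin{equation}\label{eq:Einf}
\|E\|_F^2\le rk,\qquad \|E\|_\infty\le\nu\sqrt{k/(mn)} .
\end{equation}
Next we bound $N_s$ and its dual norm. The two bounds match on matrices of small spectral norm, which is why we will obtain exact thresholds.

\begin{lemma}\label{l:dual}
For all $X,W\in\RR^{m\times n}$ we have $N_s(X)\le s\|X\|_F$ and
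\[
\langle W,X\rangle\le\omega(W)N_s(X),\qquad\text{where}\quad
\omega(W)=\frac{\|W\|_F}s+\frac{3\|W\|_2}{\sqrt s}.
\]
\end{lemma}

\begin{proof}
Let $G\in\RR^{n\times s}$ be Gaussian. The nuclear norm of $XG$ is at most the sum of the norms of its columns, which gives the first bound.

For the second, put $f(G)=\|XG\|_*$ and $g(G)=\|WG\|_2$. Let $a$ be the Lipschitz constant of the seminorm $f$. Then $f$ dominates the absolute value of a linear functional of norm $a$, so $\EE f\ge a\sqrt{2/\pi}$. By Lemma~\ref{l:known}(c), $\Var f\le\frac\pi2(\EE f)^2$ and $\Var g\le\|W\|_2^2$. With Lemma~\ref{l:known}(b) we obtain
\begin{align*}
s\langle W,X\rangle=\EE\langle WG,XG\rangle\le\EE[fg]
&\le\EE f\,\EE g+\sqrt{\Var f\,\Var g}\\
&\le N_s(X)\Big(\|W\|_F+\big(\sqrt s+\sqrt{\pi/2}\big)\|W\|_2\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Arbitrary Corruptions}

We call the data \emph{$\alpha$-damaged} if at most $\alpha n$ entries of each row, and at most $\alpha m$ entries of each column, are missing or corrupted. Define
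\[
\alpha^\star=\min\Big\{\frac1\nu,\ \frac{s^2}{k\nu^2}\Big\}.
\]
The proof of the first part below adapts the rank-sparsity argument of \cite{cspw,hkz}.

\begin{theorem}[Exact recovery]\label{th:adv}
Consider \eqref{eq:prog} with the Gaussian family of width $k>r$.
\begin{enumerate}
\item Under Assumption~\ref{ass:inc}, let the data be $\alpha$-damaged with $\alpha\le\alpha^\star/50$, and let $\lambda=2\nu\sqrt{k/(mn)}$. Then $L^\star$ is the unique solution, and for all $L$
\begin{equation}\label{eq:sharp}
F(L)-F(L^\star)\ge\frac\lambda3\|L-L^\star\|_1 .
\end{equation}
\item Let $\mu$ be an integer and $2\alpha^\star<\alpha\le1$. There are arbitrarily large, fully observed, $\alpha$-damaged instances that satisfy Assumption~\ref{ass:inc} and in which $L^\star$ is not a solution for any $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H=L-L^\star$ and $Z=\sign(\cP_{\Gamma^c}H)$. Counting entries gives $\|Z\|_F\le\sqrt{\alpha mn}$, and Schur's test gives $\|Z\|_2\le\alpha\sqrt{mn}$. By Assumption~\ref{ass:inc}, each of the three terms in
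\[
\cP_TZ=UU^\top Z+ZVV^\top-UU^\top ZVV^\top
\]
has entries of magnitude at most $\alpha\nu$. Lemma~\ref{l:dual} therefore yields
\[
\|\cP_{\Gamma^c}H\|_1=\langle\cP_TZ,H\rangle+\langle Z,H_\perp\rangle
\le3\alpha\nu\|H\|_1+\omega(Z)N_s(H_\perp).
\]
By \eqref{eq:dl}, $\ell'(H)\ge\|H\|_1-2\|\cP_{\Gamma^c}H\|_1$. By \eqref{eq:Einf}, $\|E\|_\infty\le\lambda/2$. With \eqref{eq:split} we get
\[
F'(H)\ge\lambda\big(\tfrac12-6\alpha\nu\big)\|H\|_1+\big(1-2\lambda\omega(Z)\big)N_s(H_\perp).
\]
The first bracket is at least $1/3$. To bound the second, we note that $\alpha^\star\nu\sqrt{k/s}\le\sqrt2$. Indeed, if $s\ge\nu$ then $k\le2s$, and if $s<\nu$ then the left side is at most $(s/\nu)\sqrt{s/k}\le1$. Hence
\[
2\lambda\omega(Z)\le\frac{4\nu\sqrt{k\alpha}}s+12\alpha\nu\sqrt{\frac ks}
\le\frac4{\sqrt{50}}+\frac{12\sqrt2}{50}<1,
\]
which proves \eqref{eq:sharp}.

For the second part let $m=n=\nu h$, with $h$ a large integer. Let the columns of $U=V$ be the normalised indicators of $r$ disjoint sets of size $h$, and put $L^\star=UV^\top$. Assumption~\ref{ass:inc} holds. If $\alpha\ge1/\nu$, take $S^\star=-L^\star$. Then $D=0$, and the only solution is $0$.

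Otherwise $\alpha>2s^2/(k\nu^2)$. Take $S^\star$ with entries in $\{0,-1\}$ and with exactly $\lfloor\alpha n\rfloor$ non-zero entries in each row and column. Suppose that $L^\star$ is a solution. Then
\[
0\le F(0)-F(L^\star)\le-N_k(L^\star)+\lambda\|L^\star\|_1=-rd+\lambda rh,
\]
so $\lambda\ge d\nu/n$. Since $E=dL^\star$ has non-negative entries, Lemmas~\ref{l:split} and~\ref{l:dual} also give
\[
0\le F'(S^\star)\le s\|S^\star\|_F-\lambda\|S^\star\|_F^2 .
\]
Thus $n\lfloor\alpha n\rfloor\le s^2/\lambda^2\le2s^2n^2/(k\nu^2)$, which is false for large $h$.
\end{proof}

With one spare column, $\alpha^\star=1/((r+1)\mu^2r^2)$, whatever the dimensions and the condition number of $L^\star$. Once $s\ge2\mu r$ we have $\alpha^\star=1/(\mu r)$, the order achieved by full PCP. The instance with $D=0$ shows that no method can improve this order.

\subsection{Random Corruptions and Missing Entries}\label{sec:random}

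In this subsection and the next, $r$, $k$, $p\in(0,1]$ and $\rho\in[0,1)$ are fixed, and the data follow the usual random model.

\begin{assumption}\label{ass:rand}
Independently of the other entries and of $L^\star$, each entry is observed with probability $p$. An observed entry is corrupted with probability $\rho$, by an error whose sign is uniformly random. The magnitudes of the errors are arbitrary.
\end{assumption}

We put
\[
\gamma=p(1-\rho),\qquad q=p(1-\rho)^2,\qquad
q^\star=\frac{\|E\|_F^2}{\|E\|_F^2+s^2},\qquad
\kappa=\frac{mn\|E\|_\infty^2}{\|E\|_F^2}\ge1 .
\]
By \eqref{eq:E}, $q^\star$ depends only on $k$ and on $\Sigma$ up to scale. The role of $q$ is explained by the next lemma. It constructs a direction that shrinks a given matrix on average and does not increase the data term.

\begin{lemma}\label{l:descent}
Under Assumption~\ref{ass:rand}, let $q<1$ and $\delta>0$. There are constants $\beta,v,C>0$, depending only on $p,\rho,\delta$, such that
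\begin{equation}\label{eq:v}
v\le(1+\delta)\beta^2\frac q{1-q}
\end{equation}
and the following holds. For every fixed $X\ne0$ there is a random matrix $H=-\beta X+\Xi$, where the $\Xi_{ij}$ are independent and centred, $|\Xi_{ij}|\le2|X_{ij}|$ and $\Var\Xi_{ij}=vX_{ij}^2$, such that
\[
\Pr\big(\ell'(H)>0\big)\le C\|X\|_F^2/\|X\|_1^2 .
\]
\end{lemma}

\begin{proof}
Set $H_{ij}=0$ where $X_{ij}=0$. Elsewhere let $\eta_{ij}$ be $0$ on missing entries, $1$ on $\Gamma$, and $\sign(S^\star_{ij}X_{ij})$ on corrupted entries. Then $\EE\eta_{ij}=\gamma$ and $\EE\eta_{ij}^2=p$. For $\theta\in[1-\rho,1]$ put
\[
H_{ij}=-X_{ij}(1-\theta\eta_{ij}).
\]
This has the stated form, with $\beta=1-\theta\gamma$ and $v=\theta^2(p-\gamma^2)$. At $\theta=1-\rho$ these values are $1-q$ and $q(1-q)$. By \eqref{eq:dl},
\[
\ell'(H)=\sum_{i,j}|X_{ij}|\,\eta_{ij}(1-\theta\eta_{ij}).
\]
If $\rho=0$, then $\theta=1$ and this sum vanishes. If $\rho>0$, take $\theta>1-\rho$ close enough to $1-\rho$ for \eqref{eq:v} to hold. The sum then has mean $-p(\theta-1+\rho)\|X\|_1$ and variance at most $4\|X\|_F^2$, and Chebyshev's inequality applies.
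\end{proof}

\begin{theorem}[Phase transition]\label{th:random}
Consider \eqref{eq:prog} with the Gaussian family of width $k>r$, under Assumptions~\ref{ass:inc} and~\ref{ass:rand}. Fix $\epsilon\in(0,1)$, and let $n\to\infty$ with $\nu^3\log m=o(n)$. The following hold with probability tending to one.
\begin{enumerate}
\item If $q\ge(1+\epsilon)(1-\rho+\rho\kappa)q^\star$, then $L^\star$ is the unique solution for $\lambda=(1+\epsilon)^{1/4}\|E\|_\infty/\gamma$.
\item If $q\le(1-\epsilon)q^\star$, then $L^\star$ is not a solution for any $\lambda$.
\end{enumerate}
In particular, $q=q^\star$ is the exact threshold if $\rho=0$ or $\kappa=1$.
\end{theorem}

\begin{proof}
All estimates on random quantities below hold with probability tending to one. For the first part we build a dual certificate by least squares, as in \cite{clmw}, and keep track of its Frobenius norm. Let
\[
\Xi=\lambda\sign S^\star+\gamma^{-1}\cP_\Gamma E-E .
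\]
Its entries are independent and centred, and each lies in an interval of length $2\lambda$. By the hypothesis on $q$,
\[
\EE\|\Xi\|_F^2+\|E\|_F^2=p\rho\lambda^2mn+\frac{\|E\|_F^2}\gamma
=\frac{\|E\|_F^2}q\big(\sqrt{1+\epsilon}\,\rho\kappa+1-\rho\big)
\le\frac{\|E\|_F^2+s^2}{\sqrt{1+\epsilon}} .
\]
By \eqref{eq:Einf}, $\lambda\sqrt{mn}=O(\nu)$. Hence $\Var\|\Xi\|_F^2=O(\nu^4/(mn))=o(1)$, and Lemma~\ref{l:known}(d) gives $\EE\|\Xi\|_2=O(\nu/\sqrt n)=o(1)$. Therefore
\begin{equation}\label{eq:omega}
\omega(\Xi)\le(1+\epsilon)^{-1/4}+o(1).
\end{equation}
Since $\|\cP_T(e_ie_j^\top)\|_F^2\le2\nu/n$, Hoeffding's inequality and a union bound give
\[
\|\cP_T\Xi\|_\infty\le\lambda\tau,\qquad\text{where }\tau=4\sqrt{\nu\log m/n}\ \text{ satisfies }\nu\tau=o(1).
\]

We now remove this residual. Put $\mathcal K=I-\gamma^{-1}\cP_\Gamma$. By Lemma~\ref{l:known}(e) there is $X\in T$ with
\begin{equation}\label{eq:X}
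X=\cP_T\mathcal KX-\cP_T\Xi,\qquad \|X\|_F\le2\lambda\tau\sqrt{mn}=o(1).
\end{equation}
On column $j$, $\mathcal K$ acts as a diagonal matrix $K_j$ with $\|K_j\|_2\le1/\gamma$. Since $Uxe_j^\top\in T$ for every $x$, Lemma~\ref{l:known}(e) also gives $\|U^\top K_jU\|_2\le1/2$. From \eqref{eq:X} and $X\in T$,
\[
U^\top Xe_j=(U^\top K_jU)U^\top Xe_j+U^\top K_j(I-UU^\top)XVV^\top e_j-U^\top(\cP_T\Xi)e_j .
\]
It follows that
\[
\|U^\top Xe_j\|\le2\big(\gamma^{-1}\|X\|_F\sqrt{\nu/n}+\lambda\tau\sqrt m\big)\le6\lambda\tau\sqrt{\nu m}/\gamma .
\]
In the same way $\|V^\top X^\top e_i\|\le6\lambda\tau\sqrt{\nu n}/\gamma$. Expanding $X=UU^\top X+XVV^\top-UU^\top XVV^\top$, we obtain
\begin{equation}\label{eq:Xinf}
\|X\|_\infty\le14\lambda\nu\tau/\gamma=o(\lambda).
\end{equation}

Define $W=\Xi+\gamma^{-1}\cP_\Gamma X$ and $Y=\gamma^{-1}\cP_\Gamma(E+X)$, so that $E=\lambda\sign S^\star+Y-W$. By \eqref{eq:X}, $\cP_TW=0$. By \eqref{eq:omega} and \eqref{eq:X}, $\omega(W)<1$. By \eqref{eq:Xinf} and the choice of $\lambda$, $\|Y\|_\infty<\lambda$. Now \eqref{eq:dl}, \eqref{eq:split} and Lemma~\ref{l:dual} give, for every $H$,
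\[
F'(H)\ge(\lambda-\|Y\|_\infty)\|\cP_\Gamma H\|_1+(1-\omega(W))N_s(H_\perp).
\]
The right side is positive unless $H\in T$ and $\cP_\Gamma H=0$, in which case $H=0$ by Lemma~\ref{l:known}(e). This proves the first part.

In the second part the hypothesis implies
\[
s^2\frac q{1-q}\le(1-\epsilon)\|E\|_F^2 .
\]
In particular $\|E\|_F$ is bounded away from zero, while $\|E\|_\infty=o(1)$ by \eqref{eq:Einf}. Apply Lemma~\ref{l:descent} to $E$ with $\delta=\epsilon$, and write $H=-\beta E+\Xi$ for the resulting direction. Since $\|E\|_F/\|E\|_1\le\|E\|_\infty/\|E\|_F=o(1)$, we have $\ell'(H)\le0$. Both $\langle E,\Xi\rangle$ and $\|\Xi\|_F^2$ have variance $O(\|E\|_\infty^2)$. As $H_\perp=\Xi_\perp$, Lemmas~\ref{l:split} and~\ref{l:dual} give
\[
N_k'(H)\le-\beta\|E\|_F^2+s\sqrt v\,\|E\|_F+o(1)
\le-\beta\big(1-\sqrt{1-\epsilon^2}\big)\|E\|_F^2+o(1)<0 .
\]
So $F'(H)<0$ for every $\lambda$.
\end{proof}

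\subsection{The Best Restriction Operators}\label{sec:best}

One might hope to lower the threshold by using sparse operators, or operators with unequal singular values such as interpolation. We now show that little or nothing can be gained. Put
\[
\zeta=1+\frac{2k\,(k-2r)_+}{(k-1)(k+2)(k+4)} .
\]
Then $\zeta=1$ for $k\le2r$, and $\zeta\to1$ as $k\to\infty$. Always $\zeta\le9/8$, because $16k(k-2)\le(k-1)(k+2)(k+4)$ for integers $k\ge2$. The main step is a pair of inequalities for a single, arbitrary operator.

\begin{lemma}\label{l:one}
Fix $R\in\RR^{n\times k}$. Let $B\in\RR^{n\times r}$ be Gaussian with rows $b_j^\top$, and let $\Pi$ project onto $\ker(B^\top R)$. Let $\Xi$ be a random matrix with $\EE[\Xi^\top\Xi\mid B]=v\,\mathrm{diag}(\|b_j\|^2)$. Then
\[
\EE\|B^\top R\|_*\ge\frac{rd}k\|R\|_*,\qquad
\EE\|\Xi R\Pi\|_*\le\frac{s\sqrt{\zeta rv}}k\|R\|_* .
\]
\end{lemma}

\begin{proof}
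Multiplying $R$ on the right by an orthogonal matrix changes none of these norms. So we may write $R=OM$, where $O\in\RR^{n\times k}$ has orthonormal columns and $M$ is diagonal and non-negative, with $\tr M=\|R\|_*$. The matrix $A=B^\top O$ is Gaussian. The function $M\mapsto\EE\|AM\|_*$ is convex and invariant under permutations of the diagonal. Averaging over these permutations gives the first inequality.

Let $P$ project onto $\ker A$. It is a uniformly random projector of rank $s$ in $\RR^k$. Put $K=(M\Pi M)^{1/2}$. We have $M\Pi M\preceq M^2$, and the square root is operator monotone, so $K\preceq M$. Since $AM\Pi=0$, the range of $K$ lies in $\ker A$. Hence
\[
K=PKP\preceq PMP,\qquad\text{and so}\qquad\EE\tr K\le\frac sk\tr M .
\]
The matrices $\Xi R\Pi$ and $\Xi OK$ have the same singular values, and $\|\Xi OK\|_*\le\|\Xi OK^{1/2}\|_F\|K^{1/2}\|_F$. Let $z_j^\top$ be the rows of $O$. By the Cauchy--Schwarz inequality,
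\begin{equation}\label{eq:cs}
\big(\EE\|\Xi R\Pi\|_*\big)^2\le v\,\Phi\,\frac sk\tr M,\qquad
\Phi=\sum_j\EE\big[\|b_j\|^2z_j^\top PMPz_j\big].
\end{equation}

To bound $\Phi$ we must account for the dependence between $b_j$ and $P$. Given $P$, the law of $A^\top A$ is invariant under orthogonal maps of the range of $I-P$. Its trace is independent of $P$ and has mean $rk$. Thus $\EE[A^\top A\mid P]=k(I-P)$. Also, $b_j-Az_j$ is centred and independent of $A$, with mean square norm $r(1-\|z_j\|^2)$. For $z_j\ne0$ put $x_j=z_j/\|z_j\|$. Then
\[
\EE\big[\|b_j\|^2\mid P\big]=r+\|z_j\|^2(s-k\,x_j^\top Px_j).
\]
Since $\sum_jz_jz_j^\top=I$, it follows that
\begin{equation}\label{eq:Phi}
\Phi=\frac{rs}k\tr M-k\sum_{j:z_j\ne0}\|z_j\|^4\Cov\big(x_j^\top Px_j,\ x_j^\top PMPx_j\big).
\end{equation}

For a unit vector $x$, the variable $t=x^\top Px$ has the $\mathrm{Beta}(s/2,r/2)$ distribution. Moreover $Px=tx+\sqrt{t(1-t)}\,y$, where $y$ is uniform on the unit sphere of $x^\perp$ and independent of $t$. Therefore
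\[
\EE[x^\top PMPx\mid t]=t^2\,x^\top Mx+t(1-t)\frac{\tr M-x^\top Mx}{k-1}.
\]
We have $\Cov(t,t^2)\ge0$, and the moments of the Beta distribution give
\[
\Cov\big(t,t(1-t)\big)=\frac{rs}{k(k+2)}\Big(\frac{s+2}{k+4}-\frac sk\Big)
=-\frac{2rs(k-2r)}{k^2(k+2)(k+4)} .
\]
So each covariance in \eqref{eq:Phi} is at least $-(\zeta-1)rs\tr M/k^3$. As $\sum_j\|z_j\|^4\le k$, we get $\Phi\le\zeta rs\tr M/k$. Substituting in \eqref{eq:cs} completes the proof.
\end{proof}

\begin{theorem}[Lower bound for all families]\label{th:best}
Let $k>r$, and suppose that $q<1$ and
\begin{equation}\label{eq:best}
\zeta\,\frac q{1-q}<\frac{rd^2}{s^2}.
\end{equation}
There are $c>0$ and $n_0$, depending only on $r,k,p,\rho$, with the following property. Let $n\ge n_0$, let $\cR$ be any family of width $k$, and let $U\in\RR^{m\times r}$ have orthonormal columns. Let $L^\star=UB^\top$ with $B\in\RR^{n\times r}$ Gaussian, and let Assumption~\ref{ass:rand} hold. Then, with probability at least $c$, $L^\star$ is not a solution of \eqref{eq:prog} for any $\lambda$.
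\end{theorem}

\begin{proof}
Rescale the family so that $\EE\|R\|_*=1$. Choose $\delta>0$ so that \eqref{eq:best} remains true when its left side is multiplied by $1+\delta$. Given $B$, apply Lemma~\ref{l:descent} to $L^\star$, and write $H=-\beta L^\star+\Xi$. Column $j$ of $L^\star$ has norm $\|b_j\|$, so $\Xi$ satisfies the hypothesis of Lemma~\ref{l:one}.

Put $J=N_\cR'(H)$. Since $L^\star R\Pi=0$ and $\langle E_\cR,L^\star\rangle=N_\cR(L^\star)$, formula \eqref{eq:dN} gives
\[
J\le-\beta\,\EE_R\|B^\top R\|_*+\langle E_\cR,\Xi\rangle+\EE_R\|\Xi R\Pi\|_* .
\]
The middle term has mean zero given $B$. By Lemma~\ref{l:one},
\[
\EE J\le-c_1,\qquad c_1=\frac{\beta rd-s\sqrt{\zeta rv}}k,
\]
and $c_1>0$ by \eqref{eq:v} and the choice of $\delta$.

For every unit vector $x$ we have $\EE\|Hx\|^2=(\beta^2+v)r$. Also $|J|\le\EE_R\|HR\|_*$. Expanding $R$ by its SVD and using Minkowski's inequality, we get $\EE J^2\le(\beta^2+v)r$. Hence
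\[
c_1\le\EE\big[|J|\,1_{\{J<0\}}\big]\le\sqrt{(\beta^2+v)r\,\Pr(J<0)},
\]
so $\Pr(J<0)$ is bounded below by a constant. Finally,
\[
\frac{\|L^\star\|_F}{\|L^\star\|_1}\le\frac{\|B\|_F}{\sum_j\|b_j\|}\to0
\]
in probability, so $\Pr(\ell'(H)>0)\to0$ uniformly in $U$. On the event that $J<0$ and $\ell'(H)\le0$, we have $F'(H)<0$ for every $\lambda$.
\end{proof}

To compare this with Theorem~\ref{th:random}, let $U$ have bounded coherence and let $m$ be at most polynomial in $n$. With probability tending to one, $UB^\top$ satisfies Assumption~\ref{ass:inc} with $\nu=O(\log n)$. The ratios of its non-zero singular values tend to one, so $\Delta\to dI$ by dominated convergence. For $\rho=0$, the Gaussian family therefore completes this matrix with probability tending to one whenever
\[
\frac p{1-p}>\frac{rd^2}{s^2}.
\]
By Theorem~\ref{th:best}, no family does so when $p/(1-p)<rd^2/(\zeta s^2)$. For $k\le2r$, and in particular for one spare column, the Gaussian threshold is thus the best possible.

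\subsection{A Multilevel Subgradient Method}\label{sec:alg}

One Gaussian operator gives an unbiased subgradient of $N_k$, but its second moment is at least of order $n$. We reduce it by using all cyclic shifts of the operator, in the manner of cycle spinning \cite{cd,ol}. Let $\Theta$ be the $n\times n$ cyclic shift, and suppose that a bound $w\ge\|L^\star\|_\infty$ is known, as it is for images. Algorithm~\ref{alg} uses the standard step sizes of stochastic approximation \cite{njls}.

\begin{algorithm}
\caption{Multilevel subgradient method}\label{alg}
\begin{algorithmic}[1]
\Require{$\cP_\cQ[D]$, $k$, $\lambda$, $w$}
\State $L^{(0)}\gets0$
\For{$t\gets0,1,\dots$}
\State Draw a Gaussian $G\in\RR^{n\times k}$, and let $R_a=\Theta^aG$ for $a=1,\dots,n$
\State $Y\gets\frac1n\sum_{a=1}^n\pol(L^{(t)}R_a)R_a^\top$ \Comment{restrict, coarse SVD, lift}
\State $Z\gets Y+\lambda\sign\big(\cP_\cQ[L^{(t)}-D]\big)$
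\State $L^{(t+1)}\gets L^{(t)}-\frac{6w}{\lambda(t+2)}Z$, with entries clipped to $[-w,w]$
\EndFor
\end{algorithmic}
\end{algorithm}

The restrictions in step 4 amount to $mk$ circular convolutions, and so do the lifts. There are $n$ SVDs of size $m\times k$. With the fast Fourier transform, an iteration therefore costs $O(mnk(k+\log n))$ operations.

\begin{theorem}\label{th:alg}
Under the hypotheses of the first part of Theorem~\ref{th:adv}, for all $t\ge1$,
\[
\frac1{mn}\EE\|L^{(t)}-L^\star\|_F^2\le\frac{36w^2}{t+1}\Big(2+\frac{k+2\log n}{\nu^2}\Big).
\]
\end{theorem}

\begin{proof}
Each $R_a$ is Gaussian, so the conditional mean of $Z$ is a subgradient of $F$ at $L^{(t)}$. Put $\Lambda=\frac1n\sum_aR_aR_a^\top$. For every $H$,
\[
\langle Y,H\rangle\le\frac{\sqrt k}n\sum_a\|HR_a\|_F\le\sqrt{k\|\Lambda\|_2}\,\|H\|_F,
\]
so $\|Y\|_F^2\le k\|\Lambda\|_2$. The matrix $\Lambda$ is circulant, with eigenvalues $\|G^\top f\|^2$ for the $n$ unit Fourier vectors $f$. Splitting $f$ into real and imaginary parts shows that each eigenvalue is a convex combination of two $\chi^2_k$ variables. Thus $\EE\exp(\|G^\top f\|^2/4)\le2^{k/2}$, and Jensen's inequality gives $\EE\|\Lambda\|_2\le2k+4\log n$. Since $\lambda^2mn=4k\nu^2$,
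\[
\EE\|Z\|_F^2\le\lambda^2mn\,\sigma,\qquad\sigma=2+\frac{k+2\log n}{\nu^2}.
\]
On the box $\|L\|_\infty\le w$, inequality \eqref{eq:sharp} gives $F(L)-F(L^\star)\ge\frac\lambda{6w}\|L-L^\star\|_F^2$. Clipping does not increase the distance to $L^\star$. So $u_t=\EE\|L^{(t)}-L^\star\|_F^2/(mn)$ satisfies
\[
u_{t+1}\le\frac t{t+2}u_t+\frac{36w^2\sigma}{(t+2)^2},
\]
and the claim follows by induction.
\end{proof}

\section{Examples}

We evaluate the thresholds for the two ranks that occur in the applications of \cite{hppz}. The numbers come from Theorem~\ref{th:random}, not from simulations.

\subsection{Video Backgrounds}

A static background has rank one. In this case $\|E\|_F=d$ is the mean length of a Gaussian vector in $\RR^k$, and
\[
q^\star=\frac{d^2}{d^2+(k-1)^2}.
\]
This is the completion threshold of every sufficiently incoherent matrix of rank one. If all entries have the same magnitude, as for a uniform background, then $\kappa=1$. With full observation, the critical fraction of random errors is then $1-\sqrt{q^\star}$. Table~\ref{t:one} lists the first values. Five columns already correct errors in more than half of the entries.

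\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $d^2$ & critical observed fraction & critical error fraction\\
\hline
$2$ & $\pi/2$ & $\pi/(\pi+2)\approx0.611$ & $0.218$\\
$3$ & $8/\pi$ & $2/(\pi+2)\approx0.389$ & $0.376$\\
$4$ & $9\pi/8$ & $\pi/(\pi+8)\approx0.282$ & $0.469$\\
$5$ & $128/(9\pi)$ & $8/(9\pi+8)\approx0.221$ & $0.530$\\
\hline
\end{tabular}
\caption{Exact thresholds in rank one. The third column is for $\rho=0$, and the fourth is for $p=1$ and $\kappa=1$.}
\label{t:one}
\end{table}

\subsection{Facial Images}

Images of a face under varying illumination are commonly modelled with rank nine. For any rank and any singular values, \eqref{eq:Einf} gives $q^\star\le rk/(rk+s^2)$, which equals $4/13$ at $k=4r$. Coarse models with $36$ columns therefore complete a large incoherent matrix of rank nine from any observed fraction above $4/13$. For equal singular values, $d^2\ge k/2$ shows that the width needed at a small observed fraction $p$ is of order $r/p$.

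\section{Conclusion}

We have shown that nuclear norms of coarse models suffice for exact low-rank recovery when they are averaged over restriction operators. The solution need not be representable on any one coarse level. The coarse dimension must exceed the rank, and an excess of one is enough. We determined how robustness grows with each further column, found the exact completion threshold, and proved that Gaussian operators attain the best such threshold for random row spaces when $k\le2r$.

Two gaps remain. We do not know whether the factor $\zeta\le9/8$ can be removed for $k>2r$. When $\rho>0$ and $\kappa>1$, Theorem~\ref{th:random} locates the threshold only within the factor $1-\rho+\rho\kappa$.

\end{document}
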